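# EVERY ADMISSIBLE COMPOUND ESTIMATOR OF A COMPACT GAUSSIAN SHIFT IS ASYMPTOTICALLY OPTIMAL OFF AN EXPONENTIALLY SMALL SET

Claude

*Autonomous unpublished manuscript*

The compound problem is considered for a Gaussian shift experiment indexed by a compact subset of a Hilbert space. Under squared error loss every admissible compound estimator is Bayes. Whatever its prior, its risk exceeds the simple envelope by more than $\varepsilon$ only on a set whose prior probability is exponentially small in the number of components. For small $\varepsilon$ the worst-case exponent is $\varepsilon^2/(2\rho)$ up to a factor $1+2D^2$, where $\rho$ is the component minimax risk and $D$ is the radius of the parameter set. A sequence of admissible equivariant estimators is asymptotically optimal if and only if its priors give mass $e^{-o(n)}$ to every nonempty open set of empirical distributions. Exponential smallness extends to all continuous losses when component priors are determined by their means.

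*AMS subject classifications.* Primary 62C25; secondary 62C10, 62C15, 62B10.

*Key words and phrases.* Compound Bayes rules, admissibility, asymptotic optimality, nonexchangeable priors, large deviations, calibration.

## 1. Introduction, notation and preliminaries

Majumdar (1996) showed that, in a compact Gaussian shift experiment, all compound Bayes estimators are admissible, and that those induced by full support hyperpriors are asymptotically optimal. We ask how far from asymptotic optimality the *other* admissible estimators can be. This section fixes notation, recalls the compound problem, summarizes the answer, compares it with earlier work and records two preliminaries.

By sufficiency we take the Hilbert space $H$ to be $\Re^d$ or $\ell_2$, and $P_\theta$ to be the law of $X=\theta+Z$, where $Z$ has iid standard normal coordinates. The density of $P_\theta$ with respect to $\mu:=P_0$ is $p_\theta(x)=\exp(\sum_k\theta_kx_k-\|\theta\|^2/2)$. For a prior $\omega$, the mixture and its density are $P_\omega$ and $p_\omega$, and the posterior mean is $\tau_\omega$. The Bayes risk of a rule $t$ is $R(t,\omega)$, and its infimum over $t$ is $r(\omega)$. Measures act on functions from the left, and $K(P,Q)$ is the Kullback–Leibler divergence.

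Throughout, $\Theta\subset H$ is compact with at least two points, and $D:=\max_\Theta\|\theta\|$. (The origin may be moved to minimize $D$.) The set $\Omega$ of priors on $\Theta$ carries the quadratic Wasserstein distance $W$. This metrizes weak convergence, so $\Omega$ is compact, and its closed balls are convex. Until Section 4 the loss is $\|a-\theta\|^2$, the action space is the closed convex hull of $\Theta$, and $\rho:=\inf_t\sup_\theta R(t,\theta)>0$.

In the compound problem of Robbins (1951), one observes $\mathbf X\sim P_{\boldsymbol\theta}:=\times_{\alpha=1}^nP_{\theta_\alpha}$, with $\boldsymbol\theta\in\Theta^n$. The risk $R_n(\mathbf t,\boldsymbol\theta)$ is the average of the $n$ component risks. With $G_n=G_n(\boldsymbol\theta)$ the empirical distribution of $\boldsymbol\theta$, the modified regret is
$$D_n(\mathbf t,\boldsymbol\theta):=R_n(\mathbf t,\boldsymbol\theta)-r(G_n).$$
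A sequence of rules is *asymptotically optimal* (a.o.) if $\sup_{\boldsymbol\theta}D_n\to0$. For a prior $\xi$ on $\Theta^n$, let $\mathbf t_\xi$ be the posterior mean. Our main object is
$$m_n(\varepsilon):=\sup_\xi\ \xi\{\boldsymbol\theta: D_n(\mathbf t_\xi,\boldsymbol\theta)>\varepsilon\},$$
the supremum being over *all* priors on $\Theta^n$.

Section 2 bounds the risk of a Bayes estimator under a wrong prior. From it we deduce that $m_n(\varepsilon)$ is exponentially small (Theorem 3.1). Priors built from codes show that the exponent is sharp, for small $\varepsilon$, up to the factor $1+2D^2$ (Theorem 3.2). Theorem 3.3 describes all admissible, equivariant, a.o. sequences. Without equivariance the exceptional set cannot be removed, even if the prior is a full support mixture contaminated by a single point mass (Example 3.1). Section 4 treats other losses.

The earlier results known to us give sufficient conditions and concern exchangeable priors. Gilliland, Hannan and Huang (1976) and Inglis (1979) treat two states. Datta (1991) and Majumdar (1996) treat full support mixtures of iid priors. Ignatiadis and Kankanala (2026) obtain rates for Dirichlet process hyperpriors, and Cannella, Teh, Han and Polyanskiy (2026) obtain empirical Bayes rates under a prior mass condition. The last four papers rest on convergence of the posterior of the mixing distribution, an object which a general prior does not possess. Bounds on excess risk by a distance between mixtures [Majumdar (1996), Theorem 3.1; Jiang and Zhang (2009); Chen and Wu (2026)] concern a single component. The closest dimension-free result is the identity of Verdú (2010), which controls the excess risk after integration over the signal-to-noise ratio. Here it must be controlled at one fixed ratio.

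The first preliminary holds for any jointly continuous loss with a compact action space. Since $\theta\mapsto P_\theta$ is Lipschitz in total variation, the component risk functions are uniformly bounded and equicontinuous. Hence $r$ is continuous, as well as concave, on $\Omega$. For $\gamma>0$, let $N(\gamma)<\infty$ be the least number of closed balls that cover $\Omega$ and on each of which $r$ oscillates by at most $\gamma$.

The second is the complete class argument of Wald (1950). The functions in $C(\Theta^n)$ that majorize the risk of some estimator form a convex set. If $\mathbf t$ is admissible, this set misses the open convex set $\{g:g<R_n(\mathbf t,\cdot)\}$. A separating functional normalizes to a prior $\xi$ against which $\mathbf t$ is Bayes, so $\mathbf t=\mathbf t_\xi$ a.e. If $\mathbf t$ is permutation equivariant, averaging over permutations makes $\xi$ exchangeable. Conversely, each $\mathbf t_\xi$ is admissible [Majumdar (1996), Section 3.2]. The same separation, with $n=1$ and $\{g:g<\rho\}$, gives $\rho=\max_\Omega r$.

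## 2. A Bayes estimator under a wrong prior

In this section the priors are arbitrary boundedly supported probabilities on $H$. For $0\le s\le1$, consider observing $\sqrt s\,\theta+Z$ with $\theta\sim\pi$. Let $P^s_\pi$ be the law of the observation and $C_s$ the posterior covariance. Put
$$r_s(\pi):=E\operatorname{tr}C_s,\qquad I_s(\pi):=\int K(P_{\sqrt s\theta},P^s_\pi)\,d\pi(\theta).$$
In finite dimension,
$$I_s(\pi)=\frac12\int_0^sr_y(\pi)\,dy,\qquad \frac{d}{ds}r_s(\pi)=-E\operatorname{tr}C_s^2 \tag{2.1}$$
[Guo, Shamai and Verdú (2005); Payaró and Palomar (2009)].

Our inequalities extend to $\ell_2$ as follows. Replace each prior by its projection on the first $d$ coordinates. All the mixtures are equivalent to $\mu$, so bounded martingale convergence shows that risks and expected posterior variances converge as $d\to\infty$. Divergences between mixtures increase to their values on $\ell_2$.

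For example, if $\omega\in\Omega$, then $\operatorname{tr}C_s^2\le D^2\operatorname{tr}C_s$. Hence (2.1) gives, for $s\le y\le1$,
$$r_y(\omega)\le r(\omega)+(1-y)D^2r_s(\omega),\qquad r_s(\omega)\le\min\{D^2,\ e^{(1-s)D^2}\rho\}. \tag{2.2}$$

The next proof combines Jensen's inequality under a Gibbs measure with Gaussian integration by parts, as is customary for spin glasses [Talagrand (2011)].

**THEOREM 2.1.** *Let $\xi$ and $\pi$ be priors, and let $V$ be the $P_\pi$-expectation of the trace of the posterior covariance computed from $\xi$. For $0\le s<1$,*
$$R(\tau_\xi,\pi)\le\frac1{1-s}\int_s^1r_y(\pi)\,dy+\frac{2K(P_\pi,P_\xi)}{1-s}+\frac{1-\sqrt s}{1+\sqrt s}\,V .$$

PROOF. We may assume $H=\Re^d$. Fix $\theta$, let $X=\theta+Z$, and draw $U$ from the $\xi$-posterior given $X$. Put $V_\theta:=E\|U-\tau_\xi(X)\|^2$. The Jacobian of $\tau_\xi$ is the posterior covariance, so
$$E\langle Z,U-\theta\rangle=V_\theta,\qquad E\|U-\theta\|^2=R(\tau_\xi,\theta)+V_\theta .$$
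Let
$$\ell_\theta(s):=K(P_{\sqrt s\theta},P^s_\xi)=-E\log\int\exp\Big(\sqrt s\langle Z,u-\theta\rangle-\frac s2\|u-\theta\|^2\Big)d\xi(u).$$
By Jensen's inequality,
$$\begin{aligned}\ell_\theta(1)-\ell_\theta(s)&=E\log E\Big[\exp\Big((\sqrt s-1)\langle Z,U-\theta\rangle+\frac{1-s}2\|U-\theta\|^2\Big)\Bigm|X\Big]\\&\ge\frac{1-s}2R(\tau_\xi,\theta)-\frac{(1-\sqrt s)^2}2V_\theta .\end{aligned}$$
Now $\int\ell_\theta(s)\,d\pi=I_s(\pi)+K(P^s_\pi,P^s_\xi)$. The $\pi$-integral of the left side is therefore at most $I_1(\pi)-I_s(\pi)+K(P_\pi,P_\xi)$. Apply (2.1) and divide by $(1-s)/2$. $\square$

## 3. Admissible compound estimators

For priors $\xi,\pi$ on $\Theta^n$, put
$$\bar\pi:=\int G_n\,d\pi,\qquad \kappa:=n^{-1}K(P_\pi,P_\xi),\qquad \Delta:=R_n(\mathbf t_\xi,\pi)-r(\bar\pi).$$
The following random elements are used repeatedly. Draw $\boldsymbol\theta\sim\pi$, then $\mathbf X\sim P_{\boldsymbol\theta}$, then $\mathbf U$ from the $\xi$-posterior given $\mathbf X$. Let $A$ be an independent uniform index in $\{1,\dots,n\}$. Let $Q$ be the law of $(U_A,X_A)$. Let $Q^\circ$ have the same first marginal as $Q$, with conditional law $P_u$ given $u$.

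### 3.1. The exceptional set

We first bound $\Delta$ in terms of $\kappa$, uniformly in $n$. We then take for $\pi$ a restriction of $\xi$ to the exceptional set.

**LEMMA 3.1.** $K(Q,Q^\circ)\le\kappa$.

PROOF. The law of $(\mathbf U,\mathbf X)$ and the Bayesian joint law under $\xi$ have the same conditional law given $\mathbf X$. Their divergence is therefore $n\kappa$. Conditioning on $\mathbf U$ instead gives
$$n\kappa\ge EK(\mathcal L(\mathbf X|\mathbf U),P_{\mathbf U})\ge\sum_\alpha EK(\mathcal L(X_\alpha|\mathbf U),P_{U_\alpha})\ge nK(Q,Q^\circ).$$
The second step holds because $P_{\mathbf U}$ is a product, and the third by convexity. $\square$

**PROPOSITION 3.1.** *Let $v:=D^2+2D^4$. The following hold for all $n$, $\xi$ and $\pi$.*

(i) *If $\Delta\ge\varepsilon>0$, then $\kappa\ge\varepsilon^2/(2(v+\varepsilon))$.*

(ii) *If $\bar v>(1+2D^2)\rho$, then $\Delta\le\sqrt{2\bar v\kappa}$ whenever $\kappa\le\kappa_0$, where $\kappa_0>0$ depends only on $\bar v$, $\rho$ and $D$.*

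PROOF. Apply Theorem 2.1 in $H^n$. Using one component rule in every coordinate shows that the total Bayes risk of $\pi$ at ratio $y$ is at most $nr_y(\bar\pi)$. Put $\lambda:=(1-\sqrt s)/(1+\sqrt s)\in(0,1]$, so that $1-s=4\lambda/(1+\lambda)^2\le4\lambda$. By (2.2),
$$\Delta\le\frac{(1+\lambda)^2}{2\lambda}\kappa+\lambda\Big(\frac Vn+2D^2r_s(\bar\pi)\Big). \tag{3.1}$$
If $\kappa=0$, letting $\lambda\to0$ gives $\Delta\le0$. So assume $\kappa>0$.

The last bracket in (3.1) is at most $v$. The choice $\lambda^2=\kappa/(2v+\kappa)$ gives $\Delta\le\kappa+\sqrt{\kappa(2v+\kappa)}$. This increasing function of $\kappa$ has inverse $\varepsilon^2/(2(v+\varepsilon))$, which proves (i).

For any component rule $t$, we have $V/n\le E\|U_A-t(X_A)\|^2$. Lemma 3.1 and Pinsker's inequality therefore give $V/n\le\rho+4D^2\sqrt{\kappa/2}$. Also $r_s(\bar\pi)\le e^{4\lambda D^2}\rho$. Taking $\lambda^2=\kappa/(2(1+2D^2)\rho)$ in (3.1) proves (ii). $\square$

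The next lemma uses the conditioning device of Marton (1986). It holds also for the losses of Section 4, with any compound rule in place of $\mathbf t_\xi$.

**LEMMA 3.2.** *Fix $n$ and $\xi$. Suppose that $\kappa\ge c$ for every $\pi$ with $\Delta\ge\varepsilon$. Then, for $\gamma>0$,*
$$\xi\{D_n(\mathbf t_\xi,\cdot)\ge\varepsilon+\gamma\}\le N(\gamma)e^{-nc}.$$

PROOF. Let $O$ be one of the $N(\gamma)$ balls, and put $B:=\{D_n\ge\varepsilon+\gamma,\ G_n\in O\}$. If $\xi(B)>0$, take $\pi:=\xi(\cdot\,|B)$. Then $\bar\pi\in O$, so $\Delta\ge\varepsilon$. Since $p_\pi\le p_\xi/\xi(B)$, we obtain $nc\le n\kappa\le-\log\xi(B)$. Sum over the balls. $\square$

Proposition 3.1(i) and Lemma 3.2 give the first main result.

**THEOREM 3.1** (Exponentially small exceptional set). *For every $n$, every prior $\xi$ on $\Theta^n$ and all $\varepsilon,\gamma>0$,*
$$\xi\{\boldsymbol\theta:D_n(\mathbf t_\xi,\boldsymbol\theta)\ge\varepsilon+\gamma\}\le N(\gamma)\exp\Big(-\frac{n\varepsilon^2}{2(D^2+2D^4+\varepsilon)}\Big).$$

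REMARK 3.1. Boundedness of $\Theta$ would not suffice. Suppose $\Theta$ is bounded and contains an infinite separated set. Let $\xi$ be uniform on the constant vectors formed from $k$ of its points. Then $r(G_n)=0$, while the mutual information is at most $nD^2/2$. For $k$ large, Fano's inequality bounds the Bayes risk below by a positive constant free of $n$. Thus $m_n(\varepsilon)\not\to0$ for small $\varepsilon$.

### 3.2. The exponent

The priors in the next proof are built from covering codes [Shannon (1959)] of rate slightly below the mutual information. They correspond to the frozen phase of the random energy model of Derrida (1981). Huleihel and Merhav (2014) study mismatched estimation with random codes. Step 4 follows the analysis of good codes by Weissman and Ordentlich (2005).

**THEOREM 3.2** (Sharpness). *As $\varepsilon\downarrow0$,*
$$\frac{(1-o(1))\,\varepsilon^2}{2(1+2D^2)\rho}\le\liminf_n\frac{-\log m_n(\varepsilon)}n\le\limsup_n\frac{-\log m_n(\varepsilon)}n\le\frac{(1+o(1))\,\varepsilon^2}{2\rho}.$$

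PROOF. For the first inequality, combine Proposition 3.1(ii) with Lemma 3.2 at $\varepsilon-\gamma$. Then let $n\to\infty$ and $\gamma\to0$.

For the last, fix $\omega\in\Omega$ with finite support $S$ and $r:=r(\omega)>0$. Such an $r$ can be arbitrarily near $\rho$, so it suffices to prove the bound with $r$ in place of $\rho$. All priors below live on $S^n$, so we may assume $H=\Re^d$. We take $\pi=\omega^n$.

*Step 1: the regret is linear in $Q$.* Put
$$\varphi(u,x):=\langle x-u,\tau_\omega(x)-u\rangle-\operatorname{div}\tau_\omega(x).$$
Write $X_\alpha=\theta_\alpha+Z_\alpha$ and $t:=\tau_\omega(X_\alpha)$. Integration by parts gives
$$E\langle Z_\alpha,t-U_\alpha\rangle=E\operatorname{div}\tau_\omega(X_\alpha)-E\|U_\alpha-t_{\xi,\alpha}\|^2 .$$
Since $E[\theta_\alpha|\mathbf X,\mathbf U]=t$, it follows that
$$E\varphi(U_\alpha,X_\alpha)=E\|t-U_\alpha\|^2-E\|U_\alpha-t_{\xi,\alpha}\|^2=E\|t-t_{\xi,\alpha}\|^2 .$$
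Averaging over $\alpha$, we get for every $\xi$
$$R_n(\mathbf t_\xi,\omega^n)-r=Q\varphi. \tag{3.2}$$

*Step 2: a target law.* Let $Q_0$ be the joint law of $U\sim\omega$ and $X\sim P_U$. Put
$$i(u,x):=\log\frac{p_u(x)}{p_\omega(x)},\qquad j(u,x):=i(u,x)-P_u\,i(u,\cdot),\qquad \psi:=j-Q_0[j|x].$$
For $0<\delta<1$, let $Q_\delta$ have $Q_0$-density $e^{-\delta j}/Q_0[e^{-\delta j}|x]$. Its second marginal is $P_\omega$. Call its first marginal $\nu$. Write $J(\cdot)$ for the mutual information of a joint law, and put
$$J_\delta:=J(Q_\delta),\qquad\kappa_\delta:=J_\delta-Q_\delta i .$$
Then $\kappa_\delta=K(Q_\delta,Q_0)-K(\nu,\omega)\ge0$.

We have $\nabla_xj=u-\tau_\omega(x)$. The Gaussian Poincaré inequality, applied given $U$, yields $Q_0\psi^2\le Q_0j^2\le r$. Integration by parts given $U$ yields $Q_0\varphi=0$ and
$$Q_0(\varphi\psi)=Q_0\langle\tau_\omega(x)-u,\nabla_x\psi\rangle=-r,$$
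because $\tau_\omega(x)-u$ is orthogonal to every function of $x$. The functions $j$ and $\varphi$ grow at most linearly in $x$, so we may expand in $\delta$ to obtain
$$\kappa_\delta\le K(Q_\delta,Q_0)\le\tfrac12\delta^2r+O(\delta^3),\qquad Q_\delta\varphi=\delta r+O(\delta^2). \tag{3.3}$$

*Step 3: a code.* Fix $\delta$. There are sets $\mathcal C_n\subset S^n$ with the following properties.

- (A) $\log|\mathcal C_n|\le n(J_\delta+o(1))$.
- (B) $G_n(\mathbf u)\to\nu$ uniformly over $\mathbf u\in\mathcal C_n$.
- (C) With $P_\omega^n$-probability tending to 1, some $\mathbf u\in\mathcal C_n$ has $\sum_\alpha i(u_\alpha,X_\alpha)\ge n(Q_\delta i-o(1))$.

To see this, fix $\gamma>0$. Let $T$ be the set of $(\mathbf u,\mathbf x)$ satisfying
$$W(G_n(\mathbf u),\nu)\le\gamma,\qquad\sum_\alpha i(u_\alpha,x_\alpha)\ge n(Q_\delta i-\gamma),\qquad\frac{dQ_\delta^n}{d(\nu\times P_\omega)^n}\le e^{n(J_\delta+\gamma)} .$$
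Then $Q^n_\delta(T)\to1$. Draw $\lceil e^{n(J_\delta+2\gamma)}\rceil$ words from $\nu^n$, independently of each other and of $\mathbf X$. The probability that none forms with $\mathbf X$ a pair in $T$ is at most $E\exp(-e^{n\gamma}Q_\delta^n(T|\mathbf X))$, which tends to 0. Fix a draw that is no worse than average, discard the words violating the first condition, and let $\gamma\to0$ slowly.

*Step 4: the posterior on the code.* Let $\zeta_n$ be uniform on $\mathcal C_n$, and let $Q^{(n)}$ be the law $Q$ for $\xi=\zeta_n$. Put $F_n:=n^{-1}\log(dP_{\zeta_n}/dP^n_\omega)(\mathbf X)$. By (A) and (C),
$$F_n\ge-\kappa_\delta-o_P(1). \tag{3.4}$$
Since $|F_n|\le n^{-1}\sum_\alpha\max_u|i(u,X_\alpha)|$ is bounded in $L_2$, also $\liminf EF_n\ge-\kappa_\delta$.

Bayes' formula gives $EF_n=Q^{(n)}i-\Sigma_n$, where $\Sigma_n:=n^{-1}EK(\zeta_n(\cdot|\mathbf X),\zeta_n)$. The quantity $n\Sigma_n$ is at least the mutual information of $\mathbf U$ and $\mathbf X$, and the $X_\alpha$ are iid. Hence
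$$J(Q^{(n)})\le\Sigma_n\le n^{-1}\log|\mathcal C_n|\le J_\delta+o(1).$$

The log-density of $Q_\delta$ with respect to $\nu\times P_\omega$ is $(1-\delta)i(u,x)$ plus a function of $u$ plus a function of $x$. The second marginal of $Q^{(n)}$ is $P_\omega$, and by (B) the first tends to $\nu$. Therefore
$$\begin{aligned}K(Q^{(n)},Q_\delta)&=J(Q^{(n)})-J_\delta-(1-\delta)(Q^{(n)}i-Q_\delta i)+o(1)\\&\le\delta(\Sigma_n-J_\delta)-(1-\delta)(EF_n+\kappa_\delta)+o(1)\le o(1).\end{aligned}$$
The second moments of $\varphi$ are bounded, so $Q^{(n)}\varphi\to Q_\delta\varphi$. By (3.2),
$$R_n(\mathbf t_{\zeta_n},\omega^n)-r\to Q_\delta\varphi. \tag{3.5}$$

*Step 5: the prior.* Take $\kappa'>\kappa_\delta$, $w_n:=e^{-n\kappa'}$ and $\xi_n:=(1-w_n)\zeta_n+w_n\omega^n$. By (3.4), the posterior weight of the second summand tends to 0 in $P^n_\omega$-probability. So (3.5) holds for $\xi_n$ too.

By concavity $\int r(G_n)\,d\omega^n\le r$, and always $D_n\le4D^2$. If $\varepsilon<Q_\delta\varphi$, it follows that $\liminf\omega^n\{D_n(\mathbf t_{\xi_n},\cdot)>\varepsilon\}>0$. Thus $\liminf m_n(\varepsilon)/w_n>0$. Letting $\kappa'\downarrow\kappa_\delta$ gives
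$$\limsup_n\,-n^{-1}\log m_n(\varepsilon)\le\kappa_\delta .$$
By (3.3) we may take $\delta=(1+o(1))\varepsilon/r$, and then $\kappa_\delta\le(1+o(1))\varepsilon^2/(2r)$. $\square$

REMARK 3.2. By (3.3)–(3.5), the square root in Proposition 3.1 cannot be improved for any $\Theta$. For a single real component, in contrast, the excess risk is almost linear in the divergence [Chen and Wu (2026)].

### 3.3. Equivariant estimators

Let $\pi_{\boldsymbol\theta}$ be the law of a uniformly random rearrangement of $\boldsymbol\theta$.

**LEMMA 3.3.** *Let $\beta$ be an exchangeable prior, and suppose $\xi\ge w\beta$ and $b\pi\le\pi_{\boldsymbol\theta}$ with $w,b>0$. If $O$ is the closed ball of radius $\delta$ about $G_n(\boldsymbol\theta)$, then*
$$\kappa\le\delta^2/2-n^{-1}\log\big(bw\,\beta\{G_n\in O\}\big).$$

PROOF. Assume $\beta\{G_n\in O\}>0$, and draw $\mathbf u$ from $\beta':=\beta(\cdot\,|G_n\in O)$. By Birkhoff's theorem, some rearrangement of $\boldsymbol\theta$ lies within $\sqrt n\,\delta$ of $\mathbf u$. Applying one independent uniform permutation to both vectors couples $\pi_{\boldsymbol\theta}$ with $\beta'$. Reweighting by $d\pi/d\pi_{\boldsymbol\theta}$ couples $\pi$, within the same distance, with some $\pi'\le\beta'/b$. Joint convexity gives $K(P_\pi,P_{\pi'})\le n\delta^2/2$. Finally, $\xi\ge bw\,\beta\{G_n\in O\}\,\pi'$. $\square$

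By Section 1, the next theorem covers every sequence of admissible equivariant estimators.

**THEOREM 3.3** (Characterization). *For exchangeable priors $\xi_n$ on $\Theta^n$, the following are equivalent.*

(a) *The sequence $\mathbf t_{\xi_n}$ is a.o.*

(b) *$e_n(\omega):=R_n(\mathbf t_{\xi_n},\omega^n)-r(\omega)\to0$ for each $\omega\in\Omega$.*

(c) *$\Phi_n(\omega):=n^{-1}K(P^n_\omega,P_{\xi_n})\to0$ for each $\omega\in\Omega$.*

(d) *$n^{-1}\log\xi_n\{G_n\in O\}\to0$ for each nonempty open $O\subset\Omega$.*

PROOF. (d) ⇒ (a). For $\pi=\pi_{\boldsymbol\theta}$, equivariance gives $\Delta=D_n(\mathbf t_{\xi_n},\boldsymbol\theta)$. By compactness, (d) holds uniformly over balls of a fixed radius. Lemma 3.3 with $b=w=1$ then shows that $\kappa\to0$ uniformly in $\boldsymbol\theta$. Apply Proposition 3.1(i), and note that $D_n\ge0$ at constant vectors.

(a) ⇒ (b). By concavity of $r$, we have $0\le e_n(\omega)\le\sup D_n$.

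(b) ⇒ (c). For $\omega_0,\omega_1\in\Omega$, put $\omega_y:=(1-y)\omega_0+y\omega_1$. We claim that
$$|\Phi_n(\omega_1)-\Phi_n(\omega_0)|\le2De^{2D^2}\int_0^1e_n(\omega_y)^{1/2}\,dy. \tag{3.6}$$
As in Section 2, it suffices to prove this in finite dimension. Let $f:=\log(dP^n_{\omega_y}/dP_{\xi_n})$. Then
$$\frac d{dy}\Phi_n(\omega_y)=\frac1n\sum_\alpha\big(P_{\omega_y}^{\alpha-1}\times(P_{\omega_1}-P_{\omega_0})\times P_{\omega_y}^{n-\alpha}\big)f .$$
The gradient of $f$ in $x_\alpha$ is $g_\alpha:=\tau_{\omega_y}(x_\alpha)-t_{\xi_n,\alpha}(\mathbf x)$, and $n^{-1}\sum_\alpha P^n_{\omega_y}\|g_\alpha\|^2=e_n(\omega_y)$. Integrating in $x_\alpha$ alone, we have for $\theta,\eta\in\Theta$
$$(P_\theta-P_\eta)f=\int_0^1P_{\eta+z(\theta-\eta)}\langle g_\alpha,\theta-\eta\rangle\,dz .$$
For $\|h\|\le D$, Jensen's inequality gives $\mu(p_h^2/p_{\omega_y})\le\int e^{\|h-u\|^2}d\omega_y(u)\le e^{4D^2}$. By Cauchy–Schwarz, the $\alpha$th summand is therefore at most $2De^{2D^2}(P^n_{\omega_y}\|g_\alpha\|^2)^{1/2}$ in absolute value. This proves (3.6).

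By (b) and bounded convergence, $\Phi_n(\omega_1)-\Phi_n(\omega_0)\to0$ for every pair. It remains to find, within any subsequence, a further subsequence and one $\omega_0$ with $\Phi_n(\omega_0)\to0$.

Pass to a subsequence along which the law of $G_n$ under $\xi_n$ converges, and take $\omega_0$ in the support of the limit. Then $\liminf\xi_n\{W(G_n,\omega_0)<\delta\}>0$ for each $\delta>0$. Since $\omega_0^n=\int\pi_{\boldsymbol\theta}\,d\omega_0^n$, convexity and Lemma 3.3 give
$$\Phi_n(\omega_0)\le\frac12\int\big(\delta+W(G_n,\omega_0)\big)^2d\omega_0^n+O(1/n)\to\frac{\delta^2}2 .$$
Let $\delta\to0$.

(c) ⇒ (d). We use tests, as in Schwartz (1965). Fix $\omega\in O$. The map $\nu\mapsto P_\nu$ is one-to-one, by characteristic functions, and $\nu\mapsto P_\nu(B)$ is continuous for each event $B$. By compactness there are events $B_1,\dots,B_k$ and $c>0$ such that
$$\max_l|P_\nu(B_l)-P_\omega(B_l)|\ge2c\qquad\text{for all }\nu\notin O .$$
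Let $T_n$ be the event that the empirical frequency of every $B_l$ is within $c$ of $P_\omega(B_l)$. Then $P_\omega^n(T_n)\to1$. Hoeffding's inequality gives
$$P_{\xi_n}(T_n)\le\xi_n\{G_n\in O\}+e^{-2nc^2}.$$
On the other hand, $n\Phi_n(\omega)\ge-P^n_\omega(T_n)\log P_{\xi_n}(T_n)-\log2$. By (c), $P_{\xi_n}(T_n)=e^{-o(n)}$, and (d) follows. $\square$

REMARK 3.3. Under a $\Lambda$-mixture of iid priors, the law of $G_n$ tends to $\Lambda$. If $\Lambda$ has full support, (d) holds, and Theorem 3.2 of Majumdar (1996) follows without posterior consistency. The implication (b) ⇒ (a) says that, for admissible equivariant estimators, pointwise empirical Bayes optimality already forces uniform compound optimality.

EXAMPLE 3.1 (One point mass destroys asymptotic optimality). Let $\omega$ be uniform on two points $\eta,\eta'$ of $\Theta$, and put $I:=I_1(\omega)$. By (2.1), $r(\omega)<2I<\|\eta-\eta'\|^2/4$. Choose $q\in(r(\omega),2I)$. Let $\boldsymbol\theta=(\eta,\eta',\eta,\eta',\dots)$, and let $\mathbf u\in\{\eta,\eta'\}^\infty$ differ from it on a set of density $q/\|\eta-\eta'\|^2$. Truncate both at an even $n$. For any exchangeable $\beta_n$ and fixed $w\in(0,1)$, put
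$$\xi_n:=(1-w)\beta_n+w\,\delta_{\mathbf u}.$$

Since $\pi_{\boldsymbol\theta}\le(n+1)\omega^n$, the symmetric function $dP_{\beta_n}/dP^n_\omega$ has $P_{\boldsymbol\theta}$-expectation at most $n+1$. By the law of large numbers, $n^{-1}\log(dP_{\mathbf u}/dP_\omega^n)\to I-q/2>0$ in $P_{\boldsymbol\theta}$-probability. The posterior therefore concentrates at $\mathbf u$, and
$$D_n(\mathbf t_{\xi_n},\boldsymbol\theta)\to q-r(\omega)>0 .$$
So (d) does not imply (a) without exchangeability.

If $\beta_n$ satisfies (d), the failure is confined to rare orderings. For any vector in $\Theta^n$, let $b$ be the proportion of its rearrangements at which $D_n\ge\varepsilon$. Apply Lemma 3.3 and Proposition 3.1(i) with $\pi$ uniform on these rearrangements. Uniformly in the vector,
$$b\le\exp\Big(-\frac{n\varepsilon^2}{2(v+\varepsilon)}+o(n)\Big).$$

## 4. Compound Bayes decisions under other losses

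Let the action space $\mathcal A$ be compact metric, and let the loss $L$ be continuous on $\mathcal A\times\Theta$. Write $L_a:=L(a,\cdot)$. The symbols $R$, $r$, $D_n$ and $\Delta$ now refer to $L$. Let $M_\alpha\in\Omega$ be the $\xi$-posterior law of the $\alpha$th parameter. A rule $\mathbf t$ is Bayes versus $\xi$ when each $t_\alpha$ minimizes $M_\alpha(L_a)$ a.e. Ties may be broken in any measurable way. We assume:

(S) The functions $\theta\mapsto c+\langle h,\theta\rangle$, with $c\in\Re$ and $h\in H$, are dense in $C(\Theta)$.

By the Hahn–Banach theorem, (S) says that distinct members of $\Omega$ have distinct means. It holds for every affinely independent finite set, and so for the two-state problem of Robbins (1951). It also holds for the change-point family $\{1_{[0,y]}:0\le y\le1\}\subset L_2[0,1]$, where the mean of a prior is its survival function.

**THEOREM 4.1** (Calibration). *Assume* (S). *Consider a sequence of triples $(n,\xi,\pi)$ with $\kappa\to0$, along which $(\theta_A,M_A)$ converges in law to $(\theta,M)$. Then the conditional law of $\theta$ given $M$ is $M$.*

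PROOF. For $h\in H$, put $e_h(u):=\exp\langle h,u\rangle$. For $m\in\Omega$, let $m^h$ have $m$-density $e_h/m(e_h)$. Adding $h$ to $X_\alpha$ changes $M_\alpha$ into $M_\alpha^h$.

Fix $g\in C(\Theta)$ and put $\chi(u,x):=g(u)p_h(x)/e_h(u)$. Since $P_up_h=e_h(u)$, we have $Q^\circ\chi=EM_A(g)$. Since $p_h\,dP_\theta=e_h(\theta)\,dP_{\theta+h}$, we have
$$Q\chi=E\big[e_h(\theta_A)M_A^h(g/e_h)\big]=E\Big[M_A(g)\frac{e_h(\theta_A)}{M_A(e_h)}\Big].$$
The second moments of $\chi$ under $Q$ and $Q^\circ$ are bounded. Lemma 3.1 and Pinsker's inequality thus give $Q\chi-Q^\circ\chi\to0$. In the limit,
$$E\Big[M(g)\Big(\frac{y(\theta)}{M(y)}-1\Big)\Big]=0 \tag{4.1}$$
for $y=e_h$. By (S), applied to $\log y$, (4.1) holds for every strictly positive $y\in C(\Theta)$.

Take $y=1+zf$ with $f\in C(\Theta)$, and expand in small $z$. This gives
$$E\big[M(g)M(f)^k\big(f(\theta)-M(f)\big)\big]=0,\qquad k\ge0. \tag{4.2}$$
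In (4.2), put 1 for $g$ and $k+1$ for $k$. Replace $f$ by $f+zg$ and differentiate at $z=0$. One of the two resulting terms vanishes by (4.2), which leaves
$$E\big[M(f)^{k+1}\big(g(\theta)-M(g)\big)\big]=0 .$$
The same identity with exponent 0 is contained in (4.2). By polarization and the Stone–Weierstrass theorem, the functions $m\mapsto m(f)^k$ span a dense subspace of $C(\Omega)$. Hence $E[g(\theta)|M]=M(g)$. $\square$

Calibration in the limit does not by itself control how ties are broken. The next lemma does.

**LEMMA 4.1.** *In the setting of Theorem 4.1, almost surely any two minimizers $a,b$ of $M(L_a)$ satisfy $L_a=L_b$ $M$-a.e.*

PROOF. For $\Psi\in C(\Omega)$, a Gaussian change of measure and Cauchy–Schwarz give
$$|E\Psi(M_A^h)|\le e^{\|h\|^2/2}\big(E\Psi(M_A)^2\big)^{1/2}.$$
This passes to the limit, so the law of $M^h$ is absolutely continuous with respect to that of $M$. Using $-h$ as well, the two laws are equivalent.

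Fix $h$ and put $F_m(z):=\min_am(L_ae_{zh})$. This function is locally Lipschitz, hence differentiable at almost every $z$. Also
$$F_{m^{zh}}(\cdot)=F_m(z+\cdot)/m(e_{zh}).$$
By Fubini's theorem and the equivalence just proved, $F_M$ is almost surely differentiable at 0.

For a minimizer $a$, the function $M(L_ae_{zh})-F_M(z)$ is nonnegative and vanishes at $z=0$. Hence $M(L_a)=F_M(0)$ and $M(L_a\langle h,\cdot\rangle)=F_M'(0)$. Let $h$ range over a countable dense set. By (S), almost surely $M((L_a-L_b)f)=0$ for all minimizers $a,b$ and all $f\in C(\Theta)$. $\square$

**THEOREM 4.2** (General losses). *Assume* (S). *For each $\varepsilon>0$ there are $C,c>0$ such that, for every $n$, every prior $\xi$ on $\Theta^n$ and every rule $\mathbf t$ Bayes versus $\xi$,*
$$\xi\{\boldsymbol\theta:D_n(\mathbf t,\boldsymbol\theta)>\varepsilon\}\le Ce^{-cn}.$$

PROOF. By Lemma 3.2, it suffices to show that $\limsup\Delta\le0$ along every sequence $(n,\xi,\pi,\mathbf t)$ with $\kappa\to0$. By compactness, assume that $(\theta_A,M_A,t_A)$ converges in law to $(\theta,M,a)$. Then $R_n(\mathbf t,\pi)\to EL_a(\theta)$, and $a$ almost surely minimizes $M(L_a)$.

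Let $\bar L(m,u)$ be the maximum of $L_b(u)$ over the minimizers $b$ of $m(L_b)$. It is upper semicontinuous, hence Borel. By Theorem 4.1 and Lemma 4.1,
$$EL_a(\theta)\le E\bar L(M,\theta)=E\min_bM(L_b)=\lim E\min_bM_A(L_b).$$

Let $\omega$ be the law of $\theta$, so that $\bar\pi\to\omega$. By Theorem 4.1, the law of $U_A$ also tends to $\omega$. For any component rule $t$, Lemma 3.1 and the continuity of $R(t,\cdot)$ give
$$E\min_bM_A(L_b)\le EL(t(X_A),U_A)\to R(t,\omega).$$
Therefore $\lim R_n(\mathbf t,\pi)\le r(\omega)=\lim r(\bar\pi)$. $\square$

REMARK 4.1. Two questions are left open. We do not know whether (S), which fails for an interval and is unnecessary under squared error loss, can be dropped from Theorem 4.2. Nor do we know the exact constant in Theorem 3.2, although the ratio of the two bounds tends to 1 as $D\to0$.

## REFERENCES

CANNELLA, N., TEH, A., HAN, Y. and POLYANSKIY, Y. (2026). Universal priors: solving empirical Bayes via Bayesian inference and pretraining. arXiv:2602.15136.

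CHEN, J. and WU, Y. (2026). Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

DATTA, S. (1991). Asymptotic optimality of Bayes compound estimators in compact exponential families. *Ann. Statist.* **19** 354–365.

DERRIDA, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* **24** 2613–2626.

GILLILAND, D. C., HANNAN, J. and HUANG, J. S. (1976). Asymptotic solutions to the two state component compound decision problem, Bayes versus diffuse priors on proportions. *Ann. Statist.* **4** 1101–1112.

GUO, D., SHAMAI, S. and VERDÚ, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51** 1261–1282.

HULEIHEL, W. and MERHAV, N. (2014). Analysis of mismatched estimation errors using gradients of partition functions. *IEEE Trans. Inform. Theory* **60** 2190–2216.

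IGNATIADIS, N. and KANKANALA, S. (2026). Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115.

INGLIS, J. (1979). Admissible decision rules for the compound decision problem: the two-action two-state case. *Ann. Statist.* **7** 1127–1135.

JIANG, W. and ZHANG, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

MAJUMDAR, S. (1996). Asymptotically optimal and admissible decision rules in compound compact Gaussian shift experiments. *Ann. Statist.* **24** 196–211.

MARTON, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* **32** 445–446.

PAYARÓ, M. and PALOMAR, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* **55** 3613–3628.

ROBBINS, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Probab.* 131–148.

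SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

SHANNON, C. E. (1959). Coding theorems for a discrete source with a fidelity criterion. *IRE Nat. Conv. Rec.* Part 4, 142–163.

TALAGRAND, M. (2011). *Mean Field Models for Spin Glasses* **I**. Springer, Berlin.

VERDÚ, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* **56** 3712–3720.

WALD, A. (1950). *Statistical Decision Functions.* Wiley, New York.

WEISSMAN, T. and ORDENTLICH, E. (2005). The empirical distribution of rate-constrained source codes. *IEEE Trans. Inform. Theory* **51** 3718–3733.
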